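\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{Sharp Limits on Removing Singularity and Unwinding from Continuous Attitude Descriptions with at Most Four Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Rodrigues parameters become singular after one full turn, and the quaternion has a sign that causes unwinding. This paper studies how far these defects can be removed by a recursive attitude description whose state depends continuously on the angular velocity history. The description may be approximate and time-varying, and its readout may be discontinuous. First, with three parameters, the infimum of the worst-case error over motions of total rotation at most $L$ is exactly $L-2\pi$ for $2\pi\le L\le5\pi/2$. Second, a four-parameter description with worst-case error below $90^\circ$ never gives opposite quaternions the same state at the same time, even if it receives attitude measurements. If a four-parameter description uses only the angular velocity and can discard the sign after every history, its least possible worst-case error is exactly $120^\circ$. Finally, we consider regulators that know the attitude only through a time-invariant Lipschitz filter of the angular velocity, tolerate small initialization errors, and have pointing error below $90^\circ$. Order three is impossible, every regulator of order four with a single equilibrium unwinds, and order five admits an unwinding-free sliding mode law with a single equilibrium.
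\end{abstract}

\section{Introduction}

The design of a spacecraft attitude controller starts from a choice of attitude parameters~\cite{chaturvedi}. The unit quaternion has four parameters and no singularity. However, it assigns two values to each attitude, so a controller that stabilizes one value may command almost a full turn where a small correction would do. This is the unwinding phenomenon~\cite{bhat}. The Modified Rodrigues Parameters (MRP) are only three numbers, but they become infinite after a rotation of $2\pi$.

Several remedies are available. In~\cite{schaub}, the MRP singularity was avoided by jumping to a shadow set. In~\cite{mayhew}, hybrid logic was used to choose between the two quaternions. In~\cite{dong}, Dong, Wu and Zhang proposed a sliding mode law that keeps three parameters and makes no jumps. Their design relies on two devices. Both the rotation angles $0$ and $2\pi$ are accepted as equilibria, and the singularity at $2\pi$ is replaced by a boundary layer in which the parameters are only approximate. This raises two questions. How much can be gained against the singularity by giving up exactness? And can the second equilibrium be avoided by a better choice of three or four parameters?

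The known obstructions concern parameters that are functions of the present attitude. There is no global nonsingular parametrization by three numbers~\cite{stuelpnagel}, and a one-to-one parametrization needs five~\cite{hantzsche,hopf40}. In~\cite{zhou}, these facts were applied to neural networks. In~\cite{xiang}, every continuous conversion from rotation matrices to quaternions or Euler angles was shown to have an error of $180^\circ$. Error bounds for continuous encodings of closed manifolds follow from Hopf's coincidence theorem~\cite{hopf44} and its extensions~\cite{akopyan}. Related bounds were given in~\cite{kvalheim}, together with long-time models of minimal dimension for manifolds covered by a Euclidean space.

These results do not answer the two questions. Parameters obtained by integrating a differential equation depend on the whole history of the motion, and once errors are allowed they need not be a function of the attitude or of the quaternion. The space of histories is contractible, and no history can be chosen continuously for each attitude, so the problem does not reduce to a map defined on $\SO$. Memory also changes the answer: the quaternion is exact with four parameters, which no continuous function of the attitude can be. We are not aware of published error bounds for general descriptions with memory.

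This paper gives such bounds for every recursive description that depends continuously on the angular velocity history.
\begin{itemize}
\item Three parameters last one turn (Theorem~\ref{th:three}). Over the next quarter turn, the worst-case error is at least the additional rotation. The MRP with a boundary layer come arbitrarily close to this bound. Without attitude measurements, the worst-case error over all motions is $180^\circ$.
\item Four parameters with error below $90^\circ$ keep the quaternion sign (Theorem~\ref{th:four}). Without attitude measurements, being always able to discard the sign costs an error of $120^\circ$. Both constants are attained.
\item For regulators that only integrate the angular velocity, tolerate small initialization errors, and have pointing error below $90^\circ$, the least order without unwinding is four with two equilibria and five with one (Theorem~\ref{th:control}).
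\end{itemize}
The main new step is Lemma~\ref{lem:main}. From one coincidence between opposite quaternions and three further maneuvers of at most a half turn each, it builds a cycle in $\R^4$ that Hantzsche's classical obstruction~\cite{hantzsche} forbids.

The notation is as follows. Vectors and quaternions are bold, $\|\cdot\|$ is the Euclidean norm, and $\bs a^\times$ is the cross product matrix. The unit quaternions form the sphere $S^3$, their product is written by juxtaposition, and vectors in $\R^3$ are identified with pure quaternions. Homology $H_k$ has coefficients in $\Z_2$. We use standard facts on homology from~\cite{hatcher} and on the Brouwer degree from~\cite{deimling}.

\section{Mathematical model}

\subsection{Attitude kinematics and dynamics}

The rotation matrix $R$, the quaternion $\bs q$ and the angular velocity $\bs\omega$ of a rigid spacecraft satisfy
\begin{equation}\label{eq:model}
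\begin{aligned}
\dot R&=R\bs\omega^\times,\qquad \dot{\bs q}=\tfrac12\bs q\bs\omega,\\
J\dot{\bs\omega}&=-\bs\omega^\times J\bs\omega+\bs u+\bs d,
\end{aligned}
\end{equation}
with inertia matrix $J$, control torque $\bs u$ and disturbance $\bs d$. We take $R(0)=I_3$ and $\bs q(0)=1$. The quaternion of a rotation vector $\bs a$ is
\[
\exp(\bs a)=\cos\frac{\|\bs a\|}2+\frac{\bs a}{\|\bs a\|}\sin\frac{\|\bs a\|}2 .
\]
Define
\begin{align*}
\theta(\bs p,\bs q)&=2\arccos(\bs p^{\mathrm T}\bs q)\in[0,2\pi],\\
\dist(\bs p,\bs q)&=2\arccos|\bs p^{\mathrm T}\bs q|\in[0,\pi].
\end{align*}
Then $\theta$ is a metric on $S^3$, and $\dist=\min\{\theta,2\pi-\theta\}$ is the usual angle between attitudes. We also apply $\dist$ to rotation matrices. Both functions are invariant under left and right multiplication.

The MRP vector $\bs\sigma$ has norm $\tan(\theta(1,\bs q)/4)$ and obeys $\dot{\bs\sigma}=M(\bs\sigma)\bs\omega$, where
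\[
M(\bs\sigma)=\tfrac14\left[(1-\|\bs\sigma\|^2)I_3+2\bs\sigma^\times+2\bs\sigma\bs\sigma^{\mathrm T}\right].
\]

A \emph{motion} $w$ of duration $T\in\{1,2,\dots\}$ is a Lipschitz function $\bs\omega:[0,T]\to\R^3$ that vanishes at both ends. Every motion is thus rest-to-rest and needs only bounded torque. The time unit is arbitrary. The motions of one duration form a vector space, which carries the supremum norm.

We write $\bs q(w)$ and $R(w)$ for the final values in~\eqref{eq:model}, and $\ell(w)=\int_0^T\|\bs\omega\|\,\mathrm dt$ for the total rotation. The motion $w$ followed by $v$ is denoted by $wv$. Then
\[
\bs q(wv)=\bs q(w)\bs q(v),\qquad \theta(1,\bs q(w))\le\ell(w).
\]
The eigenaxis maneuver $[\bs a]$ is the motion $\bs\omega(t)=6t(1-t)\bs a$ of duration one. It has quaternion $\exp(\bs a)$ and total rotation $\|\bs a\|$.

\subsection{Attitude descriptions}

\begin{definition}\label{def:desc}
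A \emph{description with $n$ parameters} assigns a state $\bs x(w)\in\R^n$ to each motion $w$, subject to two conditions.

(D1) For each duration, $\bs x(w)$ is continuous in $w$.

(D2) If $w,w'$ have equal durations, $\bs x(w)=\bs x(w')$ and $R(w)=R(w')$, then $\bs x(wv)=\bs x(w'v)$ for every motion $v$.

The description is \emph{gyro-only} if (D2) holds without the condition $R(w)=R(w')$. A description comes with arbitrary \emph{readout} functions $\hat R_T:\R^n\to\SO$. Its error over total rotation $L$ is
\[
E(L)=\sup_{\ell(w)\le L}\dist\big(\hat R_T(\bs x(w)),R(w)\big),
\]
where $T$ is the duration of $w$. Its error over all motions is $E=E(\infty)$.
\end{definition}

Every filter $\dot{\bs x}=\bs f(t,\bs x,\bs\omega,R)$ with a fixed initial state, locally Lipschitz $\bs f$ and no finite escape time is a description. It is gyro-only if $\bs f$ does not involve $R$. Sampled-data algorithms with continuous updates are included. So are sliding mode filters whose solutions are unique and continuous in the input. Jumps to the shadow set are excluded by (D1).

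\subsection{Unwinding phenomenon}

Unwinding arises because the state after a full turn differs from the state after no turn. The following is a weak way of asking that this difference can be erased.

\begin{definition}
A description is \emph{sign-free} if, for every motion $w$, there are motions $v,v'$ of equal duration with $\bs q(v')=-\bs q(v)$ and $\bs x(wv')=\bs x(wv)$.
\end{definition}

For example, a description is sign-free if its state depends only on the attitude. To discuss unwinding in closed loop, we use the next definition. The desired attitude is $I_3$.

\begin{definition}\label{def:reg}
A \emph{regulator of order $n$} has two parts. The first is a filter $\dot{\bs x}=\bs f(\bs x,\bs\omega)$ on an open set $O\subset\R^n$, with a point $\bs x_0$ and an open ball $U\subset O$ centered at $\bs x_0$. Here $\bs f$ is locally Lipschitz, $\bs f(\bs x_0,\bs 0)=\bs 0$, and solutions exist for all $t\ge0$ under continuous inputs. The second is an arbitrary rule that assigns to each $\bs\xi\in O$ a \emph{recovery}. This is a locally Lipschitz angular velocity $\bs\omega_{\bs\xi}:[0,\infty)\to\R^3$ that starts at zero and tends to zero.

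In an \emph{experiment}, the spacecraft starts at the desired attitude with $\bs x(0)\in U$. External torques force it through a motion $w$, called the \emph{upset}. It then performs the recovery $\bs\omega_{\bs\xi}$, where $\bs\xi$ is the filter state at the end of the upset. The \emph{pointing error} $E_{\mathrm p}$ is the supremum of $\limsup_{t\to\infty}\dist(R(t),I_3)$ over all experiments. The regulator has a \emph{single equilibrium} if $\bs x(t)\to\bs x_0$ in every experiment.
\end{definition}

The equations for $(\bs x,\bs\omega)$ do not involve $R$. Hence any locally bounded control law $\bs u(t,\bs x,\bs\omega,\bs\xi)$ that brings the spacecraft to rest defines a recovery rule, by choosing one closed-loop solution with $\bs d=\bs 0$ for each $\bs\xi$. Here $t$ is counted from the start of the recovery. The law may be discontinuous, and it may store its initial Euler axis as in~\cite{dong}. A recovery \emph{unwinds} if its total rotation exceeds $\pi$.

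\subsection{Objective}

We seek the least error of three-parameter descriptions, the least error of sign-free four-parameter descriptions, and the least order of an accurate regulator that never unwinds.

\section{Main results}

The topological tools are collected in subsection~\ref{sec:lemmas}. They are applied to three parameters in subsection~\ref{sec:three}, to four parameters in subsection~\ref{sec:four}, and to regulators in subsection~\ref{sec:control}. The descriptions that show sharpness are given in Section~\ref{sec:examples}.

\subsection{Some lemmas}\label{sec:lemmas}

The first lemma extends Hopf's coincidence theorem~\cite{hopf44} for $S^3$ to maps that depend on the path. The first half of the proof adapts the degree argument for that theorem.

\begin{lemma}\label{lem:coin}
Let $0<\varphi<2\pi$, let $\bs e$ be a unit vector, and let $B=\{\bs a\in\R^3:\|\bs a\|\le2\pi\}$. For every continuous $\bs F:B\times[-\varphi/2,\varphi/2]\to\R^3$, there are points with $\bs F(\bs a,\tau)=\bs F(\bs a',\tau')$ and
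\[
\theta\big(\exp(\bs a)\exp(\tau\bs e),\exp(\bs a')\exp(\tau'\bs e)\big)=\varphi .
\]
\end{lemma}

\begin{proof}
Suppose that points at angle $\varphi$ always have different images. Write $\bs F_\tau=\bs F(\cdot,\tau)$, and for $\bs a\in B$ let
\begin{align*}
U_{\bs a}&=\{\bs b\in\Int B:\theta(\exp\bs a,\exp\bs b)<\varphi\},\\
V_{\bs a}&=\{\bs b\in\Int B:\theta(\exp\bs a,\exp\bs b)>\varphi\}.
\end{align*}
For $\bs b\in\partial B$, the angle in these definitions equals $2\pi-\|\bs a\|$. It therefore equals $\varphi$ on all of $\partial U_{\bs a}$ if $\|\bs a\|\le2\pi-\varphi$, and on all of $\partial V_{\bs a}$ if $\|\bs a\|\ge2\pi-\varphi$. Thus
\[
\mu=\deg(\bs F_0,U_{\bs a},\bs F_0(\bs a)),\quad
\nu=\deg(\bs F_0,V_{\bs a},\bs F_0(\bs a))
\]
are defined on this ball and on this shell, respectively. Each is independent of $\bs a$, by homotopy invariance with a varying domain.

At $\bs a=\bs 0$, the number $\mu$ is the winding number of $\bs n\mapsto\bs F_0(\varphi\bs n)-\bs F_0(\bs 0)$ on the unit sphere. The homotopy
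\[
\bs F_0((\varphi-t)\bs n)-\bs F_0(-t\bs n),\qquad 0\le t\le\varphi/2,
\]
never vanishes and ends at an odd map. By Borsuk's theorem, $\mu$ is odd.

Let $\bs a^*$ maximize the first component of $\bs F_0$. Then $\bs F_0(\bs a^*)$ is a limit of points outside $\bs F_0(B)$, so every degree defined at this value is zero. Hence $\bs a^*$ is not in the ball. It lies in the shell, and $\nu=0$. Additivity now shows that
\begin{equation}\label{eq:odd}
\deg(\bs F_0,\Int B,\bs F_0(\bs a))=\mu+\nu\ \text{is odd}
\end{equation}
when $\|\bs a\|=2\pi-\varphi$.

Let $\Sigma_\tau=\bs F_\tau(\partial B)$. All points of $\partial B\times\{\tau\}$ have the quaternion $\exp((2\pi+\tau)\bs e)$. For $0\le\tau\le\varphi/2$, the value
\[
\bs\xi_\tau=\bs F\big((2\pi-\varphi+2\tau)\bs e,-\tau\big)
\]
comes from the quaternion $\exp((2\pi+\tau-\varphi)\bs e)$, so $\bs\xi_\tau\notin\Sigma_\tau$. By~\eqref{eq:odd} and homotopy invariance, $\deg(\bs F_{\varphi/2},\Int B,\bs\xi_{\varphi/2})$ is odd. Moreover, $\bs\xi_{\varphi/2}\in\Sigma_{-\varphi/2}$.

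The compact connected sets $\Sigma_{\pm\varphi/2}$ are disjoint, because their quaternions are at angle $\varphi$. Hence $\Sigma_{-\varphi/2}$ lies in a bounded component of $\R^3\setminus\Sigma_{\varphi/2}$. Replacing $(\bs e,\tau)$ by $(-\bs e,-\tau)$ gives the same statement with the two sets exchanged. But a point of largest norm in their union belongs to one set and to the unbounded component of the complement of the other. This is a contradiction.
\end{proof}

For four parameters, some notation is needed. Fix a unit vector $\bs e$ and $m\in\{1,2\}$, and put $\bs k=\exp(2\pi\bs e/m)$. Thus $\bs k=-1$ for $m=1$ and $\bs k=\bs e$ for $m=2$. Let $\Gamma$ be the cyclic group of order $2m$ generated by $\bs k$, and let
\[
\cM=\{\Gamma\bs q:\bs q\in S^3\}
\]
be the corresponding lens space, with the metric $\dist_m$ induced by $\theta$. For $m=1$, this is $\SO$ with $\dist$. For $m=2$,
\begin{equation}\label{eq:dist2}
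\dist_2(\Gamma\bs q,\Gamma\bs q')=\min_{\bs g\in\{1,\bs e\}}\dist(\bs q'\bs q^{-1},\bs g).
\end{equation}
Every element of $\Gamma\setminus\{1\}$ moves each point of $S^3$ by an angle of at least $\pi$. So points of $\cM$ at distance less than $\pi/2$ are joined by a unique shortest geodesic, which depends continuously on them.

The next lemma is a form of Hantzsche's obstruction~\cite{hantzsche}. A proof is included for completeness.

\begin{lemma}\label{lem:hantzsche}
If $N\subset\R^4$ is open and $h:N\to\cM$ is continuous, then $h_*:H_3(N)\to H_3(\cM)$ is zero.
\end{lemma}

\begin{proof}
Every cycle lies in a compact smooth four-dimensional submanifold $N'\subset N$. The Mayer--Vietoris sequence in $S^4=\R^4\cup\{\infty\}$ shows that $H_3(\partial N')\to H_3(N')$ is onto. It therefore suffices to prove that $h$ has even degree on each closed connected hypersurface $\Sigma\subset N$. Such a hypersurface is orientable and divides $S^4$ into two compact regions $W_1,W_2$.

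Use cohomology with coefficients in $\Z_{2m}$, and let $\beta$ be its Bockstein operator. For a generator $\alpha$ of $H^1(\cM)$, the product $\alpha\smile\beta\alpha$ generates $H^3(\cM)$ \cite[Example 3.41 and Section 3.E]{hatcher}. By Mayer--Vietoris, $h^*\alpha=a_1+a_2$ on $\Sigma$, where $a_i$ extends to $W_i$.

Since $\Sigma$ bounds $W_i$, the class $a_i\smile\beta a_i$ vanishes on $[\Sigma]$. A Bockstein vanishes on integral cycles, and
\[
\beta(a_1\smile a_2)=a_2\smile\beta a_1-a_1\smile\beta a_2 .
\]
Hence the two mixed terms have the same value on $[\Sigma]$, and
\[
\langle h^*(\alpha\smile\beta\alpha),[\Sigma]\rangle=2\langle a_1\smile\beta a_2,[\Sigma]\rangle .
\]
The left side is the degree times a unit of $\Z_{2m}$. The degree is therefore even.
\end{proof}

A discontinuous readout can be replaced by a continuous one through averaging. For $m=1$ we use the quaternion average of~\cite{markley}.

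\begin{lemma}\label{lem:avg}
Let $\rho_1=\pi/2$. There is an absolute constant $\rho_2\in(0,\pi/2]$ such that the following holds for $m=1,2$. Let $\Theta$ be compact, and let $\bs F:\Theta\to\R^4$ and $y:\Theta\to\cM$ be continuous. Suppose that each set $y(\bs F^{-1}(\bs\xi))$ lies in an open ball of radius $\rho_m$. Then there are an open set $N\supset\bs F(\Theta)$ and a continuous $h:N\to\cM$ with
\begin{equation}\label{eq:close}
\dist_m(h\circ\bs F,y)<\pi/2\quad\text{on }\Theta .
\end{equation}
\end{lemma}

\begin{proof}
By compactness, there are finitely many open sets $U_i$ covering $\bs F(\Theta)$ and points $c_i\in\cM$ such that $\dist_m(c_i,y)<\rho_m$ on $\bs F^{-1}(U_i)$. Let $\phi_i$ be a subordinate partition of unity on $\bigcup U_i$.

For $m=1$, represent $c_i$ by a quaternion $\bs c_i$ and put $A(\bs\xi)=\sum\phi_i(\bs\xi)\bs c_i\bs c_i^{\mathrm T}$. This matrix is positive semidefinite with trace one. Let $N$ be the set where its largest eigenvalue $\lambda$ exceeds $1/2$. There $\lambda$ is simple, and its unit eigenvector $\pm\bs c$ defines a continuous map $h$ to $\SO$. Suppose that $\bs F=\bs\xi$ and $y=\pm\bs q$ at some point of $\Theta$. Then $\bs q^{\mathrm T}A(\bs\xi)\bs q>1/2$, so $\bs\xi\in N$. With $\kappa=(\bs c^{\mathrm T}\bs q)^2$, we obtain
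\[
\tfrac12<\bs q^{\mathrm T}A(\bs\xi)\bs q\le\lambda\kappa+(1-\lambda)(1-\kappa).
\]
Hence $\kappa>1/2$, which is~\eqref{eq:close}.

For $m=2$, the spaces $\cM$ for different $\bs e$ are isometric. Embed one of them smoothly in a Euclidean space, and let $r$ be the retraction of a tubular neighborhood. By compactness, we can choose $\rho_2$ so that the convex hull of each ball of radius $\rho_2$ lies in this neighborhood and is mapped by $r$ into the concentric open ball of radius $\pi/2$. Then $h=r(\sum\phi_ic_i)$, on the open set where it is defined, satisfies~\eqref{eq:close}.
\end{proof}

A \emph{closed family} $(\bs p,\bs X)$ consists of a continuous path $\bs p:[0,1]\to S^3$ and vectors $\bs X(s,v)\in\R^4$, given for $s\in[0,1]$ and all motions $v$. We require $\bs X$ to be jointly continuous for each duration and to satisfy $\bs X(0,v)=\bs X(1,v)$.

The main example comes from a four-parameter description and two motions $w,w'$ to which (D2) applies. With $w_s=(1-s)w+sw'$, take
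\begin{equation}\label{eq:family}
\bs p(s)=\bs q(w_s),\qquad\bs X(s,v)=\bs x(w_sv).
\end{equation}

\begin{lemma}\label{lem:main}
Let $(\bs p,\bs X)$ be a closed family with $\bs p(1)=\bs k\bs p(0)$. Then there are a duration $T$ and a point $\bs\xi\in\R^4$ such that
\[
\{\Gamma\bs p(s)\bs q(v):\ v\text{ has duration }T,\ \bs X(s,v)=\bs\xi\}
\]
lies in no open ball of radius $\rho_m$ in $\cM$.
\end{lemma}

\begin{proof}
Suppose the contrary. We construct a class that violates Lemma~\ref{lem:hantzsche}.

\emph{Step 1: the test motions.} The path $\bs g(s)=\bs p(s)^{-1}\exp(2\pi s\bs e/m)$ is a closed loop in $S^3$. Since $S^3$ is simply connected, there is a homotopy of loops $\bs g_t$ from the constant $1$ to $\bs g$. For a fine subdivision $t_i$ of the homotopy parameter, $\bs g_{t_{i-1}}^{-1}\bs g_{t_i}=\exp(\bs a_i)$ with continuous loops $\bs a_i(s)$ in $\R^3$. Concatenating the maneuvers $[\bs a_i(s)]$ gives a continuous family of motions $v_s$ with
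\[
v_0=v_1,\qquad\bs p(s)\bs q(v_s)=\exp(2\pi s\bs e/m).
\]

Let $D=\{\bs b:\bs b\perp\bs e,\ \|\bs b\|\le\pi\}$, $S^1=\R/\Z$ and $\Theta=S^1\times D\times D\times D$. On $\Theta$ define
\begin{align*}
\bs F&=\bs X\big(s,v_s[\bs b_1][\bs b_2][\bs b_3]\big),\\
y&=\Gamma\exp(2\pi s\bs e/m)\exp(\bs b_1)\exp(\bs b_2)\exp(\bs b_3).
\end{align*}
Each formula gives the same value at $s=0$ and $s=1$, so both maps are continuous. Lemma~\ref{lem:avg} provides $N$ and $h$ satisfying~\eqref{eq:close}.

\emph{Step 2: the classes.} Define $\bs z:\cM\to S^2$ by $\bs z(\Gamma\bs q)=R^{\mathrm T}\bs e$, where $R$ is the matrix of $\bs q$. This map is well defined and does not increase distances. Put $\bs e_j=(-1)^j\bs e$ and
\begin{align*}
P_j&=S^1\times(\partial D)^j\times\{\bs 0\}^{3-j},&&0\le j\le3,\\
Q_j&=S^1\times(\partial D)^j\times D\times\{\bs 0\}^{2-j},&&0\le j\le2,\\
N_j&=\{\bs\xi\in N:\bs z(h(\bs\xi))\ne-\bs e_j\},&&0\le j\le3 .
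\end{align*}
Then $P_j$ is a torus of dimension $j+1$, $Q_j\cong P_j\times D$, and $\partial Q_j=P_{j+1}$. The sets $N_j$ are open, and $N=N_j\cup N_{j+1}$.

A half turn about an axis perpendicular to $\bs e$ reverses $\bs e$. Hence on $Q_j$ the vector $\bs z(y)$ is $\bs e_j$ rotated by $-\bs b_{j+1}$, and its distance from $\bs e_j$ is $\|\bs b_{j+1}\|$. By~\eqref{eq:close}, the following holds on $Q_j$:
\begin{equation}\label{eq:halves}
\begin{aligned}
\bs F&\in N_j&&\text{if }\|\bs b_{j+1}\|\le\pi/2,\\
\bs F&\in N_{j+1}&&\text{if }\|\bs b_{j+1}\|\ge\pi/2 .
\end{aligned}
\end{equation}
We can thus define
\begin{align*}
\zeta_j&=\bs F_*[P_j]\in H_{j+1}(N_j),\\
\eta_j&=\bs F_*[Q_j,\partial Q_j]\in H_{j+3}(N,N_{j+1}),
\end{align*}
and we have $\partial\eta_j=\zeta_{j+1}$.

\emph{Step 3: $\eta_j=0$ implies $\zeta_j=0$.} Let $Q_j'\subset Q_j$ be given by $\|\bs b_{j+1}\|\le\pi/2$. By~\eqref{eq:halves}, excision identifies $\eta_j$ with
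\[
\bs F_*[Q_j',\partial Q_j']\in H_{j+3}(N_j,N_j\cap N_{j+1}).
\]
Let $\tau$ generate $H^2(S^2,S^2\setminus\{\bs e_j\};\Z_2)$. By naturality of the cap product,
\begin{multline}\label{eq:cap}
\bs F_*[Q_j',\partial Q_j']\frown(\bs z\circ h)^*\tau\\
=\bs F_*\big([Q_j',\partial Q_j']\frown(\bs z\circ h\circ\bs F)^*\tau\big)
\end{multline}
in $H_{j+1}(N_j)$.

Deform $\bs z\circ h\circ\bs F$ to $\bs z\circ y$ along shortest arcs. These arcs are shorter than $\pi/2$, so they avoid $\bs e_j$ over $\partial Q_j'$. On $Q_j'$, the map $\bs z\circ y$ is the projection to the disc factor, followed by a homeomorphism onto the hemisphere centered at $\bs e_j$. It therefore pulls $\tau$ back to the generator of the disc factor relative to its boundary. The cap product inside the right side of~\eqref{eq:cap} is thus $[P_j]$. So~\eqref{eq:cap} equals $\zeta_j$, and the claim follows.

\emph{Step 4: descent.} An open subset of $\R^4$ has no homology in degrees four and higher. Hence $\zeta_3=0$. Consider the exact sequence
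\begin{equation}\label{eq:exact}
H_{j+3}(N)\to H_{j+3}(N,N_{j+1})\xrightarrow{\ \partial\ }H_{j+2}(N_{j+1}).
\end{equation}
For $j=2$ and $j=1$, its first group is zero, so $\zeta_{j+1}=0$ implies $\eta_j=0$. Together with Step 3, this gives in turn $\eta_2=0$, $\zeta_2=0$, $\eta_1=0$ and $\zeta_1=0$. For $j=0$, the sequence~\eqref{eq:exact} then shows that $\eta_0$ is the image of a class $\psi\in H_3(N)$.

\emph{Step 5: the degree.} Let $o\in\cM$ be the coset $\Gamma$. Since $\bs z(o)=\bs e$, the set $h(N_1)$ avoids $o$. The image of $h_*\psi$ in $H_3(\cM,\cM\setminus\{o\})$ is therefore $(h\circ\bs F)_*[Q_0,\partial Q_0]$.

On $\partial Q_0$ we have $\bs z(y)=-\bs e$, so $\dist_m(y,o)\ge\pi$. By~\eqref{eq:close}, the homotopy from $h\circ\bs F$ to $y$ along shortest geodesics avoids $o$ over $\partial Q_0$. The above class thus equals $y_*[Q_0,\partial Q_0]$. On $Q_0$, the map $y$ takes the value $o$ only at $s=0$, $\bs b_1=\bs 0$, and it is a local diffeomorphism there. Hence this class is nonzero. So $h_*\psi\ne0$, which contradicts Lemma~\ref{lem:hantzsche}.
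\end{proof}

\begin{lemma}\label{lem:sign}
Let $(\bs p,\bs X)$ be a closed family and let $\varepsilon<\pi/2$. Suppose that there are functions $\hat R_T$ with
\[
\dist\big(\hat R_T(\bs X(s,v)),\bs p(s)\bs q(v)\big)\le\varepsilon
\]
for all $s$, all $T$ and all $v$ of duration $T$. Then $\theta(\bs p(0),\bs p(1))\le2\varepsilon$.
\end{lemma}

\begin{proof}
Since $\bs X(0,v)=\bs X(1,v)$, we have $\dist(\bs p(0),\bs p(1))\le2\varepsilon$. If the claim fails, then $\theta(-\bs p(0),\bs p(1))\le2\varepsilon$. Prolong $\bs p$ by the shortest arc from $\bs p(1)$ to $-\bs p(0)$, and put $\bs X(s,v)=\bs X(0,v)$ along this arc.

Fix $v$, and let $\pm\bs c$ be the quaternions of $\hat R_T(\bs X(0,v))$. After right multiplication by $\bs q(v)$, each end of the arc is within angle $\varepsilon$ of $\bs c$ or of $-\bs c$. The ends are at most $2\varepsilon<2\pi-2\varepsilon$ apart, so they lie in the same one of these two balls. That ball is convex, so it contains the whole arc.

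The prolonged family thus obeys the same error bound, and its path ends at $-\bs p(0)$. This contradicts Lemma~\ref{lem:main} with $m=1$.
\end{proof}

Next we show that the ambiguities of a gyro-only description accumulate. If $v,v'$ have equal durations and $\bs x(wv)=\bs x(wv')$, we call $R(wv')R(wv)^{\mathrm T}$ a \emph{slip after $w$}.

\begin{lemma}\label{lem:slip}
Consider a gyro-only description and motions $w_j=w_{j-1}v_j$, $j\ge1$. Suppose that $v_j'$ has the duration of $v_j$ and that $\bs x(w_{j-1}v_j')=\bs x(w_j)$. Let $\mathcal G\subset\SO$ be the closed group generated by the limit points of the slips $C_j=R(w_{j-1}v_j')R(w_j)^{\mathrm T}$.

(i) If $\mathcal G$ has an element of infinite order, then $E=\pi$.

(ii) If $\mathcal G$ has more than two elements, then $E\ge2\pi/3$.
\end{lemma}

\begin{proof}
Let $\mathcal A_j$ be the set of all $R(w)R(w_j)^{\mathrm T}$, where $w$ has the same duration and state as $w_j$. It contains $I_3$. It lies in a closed ball of radius $E$, because all these motions have the same readout. Appending $v_j$ or $v_j'$ to the motions that define $\mathcal A_{j-1}$ gives
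\[
\mathcal A_j\supset\mathcal A_{j-1}\cup\mathcal A_{j-1}C_j .
\]
Let $\mathcal A$ be the closure of the increasing union of the $\mathcal A_j$. By compactness, it also lies in a closed ball of radius $E$. Moreover, $\mathcal AC\subset\mathcal A$ for every limit point $C$ of the slips. The set $\{C:\mathcal AC\subset\mathcal A\}$ is a closed subsemigroup of a compact group, hence a group. So $\mathcal G\subset\mathcal A$, and $\mathcal G$ lies in a closed ball of radius $E$. Let $\bs c$ be a quaternion of its center.

In case (i), $\mathcal G$ contains all rotations about one axis. Their quaternions form a great circle, which contains a point orthogonal to $\bs c$. Hence $E=\pi$.

In case (ii), we may assume that all elements have finite order. Suppose that one has order $k\ge3$. The quaternions of its powers are $2k$ equally spaced points on a great circle. One of them satisfies $|\bs c^{\mathrm T}\bs q|\le\sin(\pi/(2k))$, so $E\ge\pi-\pi/k\ge2\pi/3$. Otherwise all elements have order at most two. Then $\mathcal G$ is abelian and contains the half turns about three perpendicular axes. Together with $1$, their quaternions form an orthonormal basis of $\R^4$. One basis vector satisfies $|\bs c^{\mathrm T}\bs q|\le1/2$, and again $E\ge2\pi/3$.
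\end{proof}

\subsection{Three parameters}\label{sec:three}

\begin{theorem}\label{th:three}
Every description with at most three parameters has the following properties, where $L\ge2\pi$.

(i) $E(L)\ge\min\{L-2\pi,\pi/2\}$.

(ii) If the readouts are continuous on $\R^n$, then $E(L)\ge\min\{L-2\pi,\pi\}$.

(iii) If the description is gyro-only, then $E=\pi$.

Moreover, the infimum of $E(L)$ over three-parameter descriptions equals $L-2\pi$ for $2\pi\le L\le5\pi/2$. With continuous readouts, it equals $L-2\pi$ for $2\pi\le L\le3\pi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:coin} to $\bs F(\bs a,\tau)=\bs x([\bs a][\tau\bs e])$. For each $\varphi\in(0,2\pi)$, it gives two motions of duration two and total rotation at most $2\pi+\varphi/2$. They have the same state, and their quaternions are at angle $\varphi$.

For (i), assume $L>2\pi$ and take $\varphi=2\min\{L-2\pi,\pi/2\}$. The two attitudes are at distance $\varphi$, so the common readout misses one of them by at least $\varphi/2$.

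If (ii) fails, choose $\varphi$ with $E(L)<\varphi/2<\min\{L-2\pi,\pi\}$. Since $\R^n$ is simply connected, $\hat R_2$ has a continuous quaternion lift $\hat{\bs q}$. The inner product of $\hat{\bs q}(\bs F(\bs a,\tau))$ with $\exp(\bs a)\exp(\tau\bs e)$ never vanishes, because $E(L)<\pi$. After a change of sign of $\hat{\bs q}$, it is positive on the whole connected domain. The angle $\theta$ between these quaternions is then at most $E(L)$. This gives $\varphi\le2E(L)$, a contradiction.

For (iii), fix $\varphi\in(0,\pi)$ with $\varphi/\pi$ irrational. Lemma~\ref{lem:coin}, applied to $\bs x(w[\bs a][\tau\bs e])$, gives a slip with rotation angle $\varphi$ after every motion $w$. Choose such slips successively as in Lemma~\ref{lem:slip}. Their limit points have rotation angle $\varphi$, hence infinite order. So $E=\pi$.

The matching upper bound is Scenario A in Section~\ref{sec:examples}.
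\end{proof}

\subsection{Four parameters}\label{sec:four}

\begin{theorem}\label{th:four}
Every description with at most four parameters has the following properties.

(i) If $E<\pi/2$, then two motions of equal duration with opposite quaternions never have the same state. If in addition the description is gyro-only, then there are functions $\hat{\bs q}_T:\R^n\to S^3$ with
\[
\theta\big(\hat{\bs q}_T(\bs x(w)),\bs q(w)\big)\le E
\]
for all motions $w$ of duration $T$.

(ii) If the description is gyro-only and sign-free, then $E\ge2\pi/3$.

Both constants are sharp. With five parameters, there is a gyro-only sign-free description with $E=0$.
\end{theorem}

\begin{proof}
For (i), let $w,w'$ have equal durations and equal states. Suppose that their attitudes agree, or that the description is gyro-only. Then~\eqref{eq:family} is a closed family, and Lemma~\ref{lem:sign} gives
\[
\theta(\bs q(w),\bs q(w'))\le2E<\pi .
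\]
This excludes opposite quaternions. In the gyro-only case, it also shows that all motions of duration $T$ with state $\bs\xi$ are within angle $E$ of the same quaternion of $\hat R_T(\bs\xi)$. Take that quaternion as $\hat{\bs q}_T(\bs\xi)$.

For (ii), put $\delta=\rho_2/3$, and let $\Pi_{\bs e}$ be the half turn about $\bs e$. We claim that, for every motion $w$ and every unit vector $\bs e$, there is a slip $C$ after $w$ with
\begin{equation}\label{eq:far}
\dist(C,I_3)\ge\delta,\qquad\dist(C,\Pi_{\bs e})\ge\delta .
\end{equation}

Since the description is sign-free, two continuations of $w$ have equal durations, equal states and opposite quaternions. Apply Lemma~\ref{lem:main} with $m=1$ to their family~\eqref{eq:family}. All motions in this family begin with $w$. A set that lies in no open ball of radius $\rho$ contains two points at distance at least $\rho$. We therefore obtain continuations $w',w''$ of $w$, with equal durations and equal states, whose slip $C'=R(w'')R(w')^{\mathrm T}$ satisfies $\dist(C',I_3)\ge\pi/2$. If $\dist(C',\Pi_{\bs e})\ge\delta$, the claim holds.

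Otherwise, put $\bs c=\bs q(w'')\bs q(w')^{-1}$. After replacing $\bs e$ by $-\bs e$ if necessary, $\theta(\bs c,\bs e)<\delta$. Let $(\bs p,\bs X)$ be the family~\eqref{eq:family} of $w',w''$. It is closed because the description is gyro-only. Let $\bs g(s)$ be the shortest arc from $1$ to $\bs e\bs c^{-1}$, and put $\tilde{\bs p}=\bs g\bs p$. Then $\tilde{\bs p}(1)=\bs e\tilde{\bs p}(0)$ and $\theta(\tilde{\bs p}(s),\bs p(s))<\delta$.

Lemma~\ref{lem:main} with $m=2$ applies to $(\tilde{\bs p},\bs X)$. It gives pairs $(s,v)$ and $(s',v')$ with equal durations, equal values of $\bs X$, and
\[
\dist_2\big(\Gamma\tilde{\bs p}(s)\bs q(v),\Gamma\tilde{\bs p}(s')\bs q(v')\big)\ge3\delta .
\]
Replacing $\tilde{\bs p}$ by $\bs p$ lowers this distance by less than $2\delta$. By~\eqref{eq:dist2}, the resulting slip after $w$ satisfies~\eqref{eq:far}. The claim is proved.

Now take a sequence of unit vectors $\bs n_j$ that has every unit vector as a limit point. Choose slips $C_j$ successively as in Lemma~\ref{lem:slip}, with $C_j$ satisfying~\eqref{eq:far} for $\bs e=\bs n_j$. If $\mathcal G$ had at most two elements, it would be contained in $\{I_3,\Pi_{\bs e}\}$ for some $\bs e$. Along a subsequence, $\bs n_j\to\bs e$ and $C_j\to C\in\mathcal G$. The limit $C$ satisfies~\eqref{eq:far}, which is impossible. Hence $\mathcal G$ has more than two elements, and $E\ge2\pi/3$.

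Sharpness is shown in Scenarios B and C in Section~\ref{sec:examples}. For five parameters, use the classical embedding of $\SO$ in $\R^5$~\cite{hopf40,stuelpnagel}: divide the first two columns of $R$ by $\sqrt2$ to get a point of $S^5$, and project stereographically from a point outside the image. The image of $R(w)$ is an exact, gyro-only and sign-free description.
\end{proof}

\subsection{Unwinding-free control}\label{sec:control}

\begin{theorem}\label{th:control}
Regulators in the sense of Definition~\ref{def:reg} have the following properties.

(i) Every regulator of order at most three has $E_{\mathrm p}=\pi$.

(ii) Let a regulator of order four have a single equilibrium and $E_{\mathrm p}<\pi/2$. After any upset $w$ that starts with $\bs x(0)=\bs x_0$, the recovery has total rotation at least
\[
\theta(1,\bs q(w))-E_{\mathrm p}.
\]
In particular, after a full turn that leaves the spacecraft at the desired attitude, the regulator rotates it by at least $2\pi-E_{\mathrm p}$.

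(iii) For every $\varepsilon>0$, there are regulators of orders four and five with $E_{\mathrm p}\le\varepsilon$ whose recoveries never unwind. For order four, the state always converges to one of two points. For order five, there is a single equilibrium. The recoveries are enforced by a sliding mode law under all disturbances with a known bound.
\end{theorem}

\begin{proof}
For each $\bs\xi\in O$, choose a limit point $G(\bs\xi)$, as $t\to\infty$, of the rotation generated by $\bs\omega_{\bs\xi}$. Put $\hat R(\bs\xi)=G(\bs\xi)^{\mathrm T}$. Suppose that an upset $w$ leads from a state in $U$ to $\bs\xi$. Then $R(w)G(\bs\xi)$ is a limit point of the attitude in that experiment, so
\begin{equation}\label{eq:readout}
\dist(\hat R(\bs\xi),R(w))\le E_{\mathrm p}.
\end{equation}
The filter started at $\bs x_0$ is thus a gyro-only description with $E\le E_{\mathrm p}$. Hence (i) follows from Theorem~\ref{th:three}(iii).

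For (ii), let $\bs q(t)$ be the quaternion during the experiment. For a large integer $j$, let $w_j$ be the motion that follows the experiment up to time $j$ and then brings $\bs\omega$ linearly to zero in one time unit. Since $\bs\omega(t)\to\bs 0$, $\bs x(t)\to\bs x_0$ and $\bs f(\bs x_0,\bs 0)=\bs 0$, we have
\[
\bs x(w_j)\to\bs x_0,\qquad\theta(\bs q(w_j),\bs q(j))\to0 .
\]
Fix $j$ so large that $\bs x(w_j)\in U$. Define a path $(\bs\xi(s),\bs p(s))$ in two pieces. On the first, $\bs p=1$ and $\bs\xi$ runs along the segment from $\bs x(w_j)$ to $\bs x_0$. On the second, the path is $(\bs x(\lambda w_j),\bs q(\lambda w_j))$ with $0\le\lambda\le1$. The pieces meet at $(\bs x_0,1)$.

Let $\bs X(s,v)$ be the state reached from $\bs\xi(s)$ under the motion $v$. Since $\bs\xi$ begins and ends at $\bs x(w_j)$, this is a closed family. Each of its states is reached by an upset from $U$ with quaternion $\bs p(s)\bs q(v)$. By~\eqref{eq:readout} and Lemma~\ref{lem:sign},
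\[
\theta(1,\bs q(w_j))\le2E_{\mathrm p}<\pi .
\]
Hence $\theta(1,\bs q(w_j))=\dist(I_3,R(w_j))$ for all large $j$, and so $\limsup_j\theta(1,\bs q(j))\le E_{\mathrm p}$. The recovery starts at $\bs q(w)$, and the triangle inequality gives (ii).

For (iii) with order four, take $O=\R^4\setminus\{\bs 0\}$, $\bs x_0=1$ and
\[
\dot{\bs x}=\tfrac12\bs x\bs\omega+(1-\|\bs x\|^2)\bs x .
\]
Let $\hat R$ be the matrix of $\bs x/\|\bs x\|$.

For order five, embed $\SO$ in $\R^5$ as above. The normal bundle is an oriented plane bundle with zero Euler class~\cite[Section 11]{milnor}, so it is trivial. A tubular neighborhood $O$ therefore has coordinates $(\hat R,\bs\nu)\in\SO\times\R^2$. Take $\bs x_0=(I_3,\bs 0)$ and
\[
\dot{\hat R}=\hat R\bs\omega^\times,\qquad\dot{\bs\nu}=-\bs\nu .
\]

In both cases $\hat R(t)=\hat R(0)R(t)$. Choose $U$ so that $\dist(\hat R,I_3)\le\varepsilon$ on $U$. For each $\bs\xi$, choose a rotation vector $\bs a$ of $\hat R(\bs\xi)^{\mathrm T}$ with $\|\bs a\|\le\pi$, and let $\bs\omega_{\bs\xi}$ be $[\bs a]$ followed by rest. This recovery has total rotation at most $\pi$. It ends with $\hat R=I_3$ and $R=\hat R(0)^{\mathrm T}$, so $E_{\mathrm p}\le\varepsilon$. The state tends to $\pm1$ for order four and to $\bs x_0$ for order five.

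To enforce the recovery, use the standard integral sliding mode construction~\cite{utkin}:
\[
\bs s=\bs\omega-\bs\omega_{\bs\xi},\qquad
\bs u=\bs\omega^\times J\bs\omega+J\dot{\bs\omega}_{\bs\xi}-\gamma\frac{\bs s}{\|\bs s\|},
\]
with $\gamma>\sup\|\bs d\|$. The function $V=\frac12\bs s^{\mathrm T}J\bs s$ starts at zero and satisfies $\dot V\le-(\gamma-\|\bs d\|)\|\bs s\|$. Thus $\bs s\equiv\bs 0$ along every Filippov solution.
\end{proof}

\begin{remark}
The lower bounds concern all motions up to a given total rotation, or all upsets. They do not obstruct a single maneuver from a known attitude, which is the task in~\cite{dong}. Theorem~\ref{th:control} does not restrict controllers that measure the attitude directly. Theorem~\ref{th:three}(i), (ii) and the first statement of Theorem~\ref{th:four}(i) do hold for filters with attitude measurements.
\end{remark}

\section{Examples}\label{sec:examples}

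Three scenarios show that the constants above cannot be improved. All errors are computed analytically.

\subsection{Scenario A: MRP with a boundary layer}

Fix $0<\varepsilon<2\pi$. Let $\chi:\R^3\to[0,1]$ be smooth with compact support, and equal to one for $\|\bs x\|\le\tan((2\pi-\varepsilon)/4)$. Consider
\[
\dot{\bs x}=\chi(\bs x)M(\bs x)\bs\omega,\qquad\bs x(0)=\bs 0,
\]
and let $\hat R$ be the attitude with MRP vector $\bs x$. This is a dynamic version of the boundary layer in~\cite{dong}. It is gyro-only and has a continuous readout.

The estimate moves with angular velocity $\chi\bs\omega$. So $\chi=1$ and $\hat R=R$ until the total rotation reaches $2\pi-\varepsilon$. Afterwards, $\hat RR^{\mathrm T}$ moves with angular speed $(1-\chi)\|\bs\omega\|\le\|\bs\omega\|$. Hence
\[
E(L)\le L-2\pi+\varepsilon\qquad\text{for }L\ge2\pi .
\]
Letting $\varepsilon\to0$ completes the proof of Theorem~\ref{th:three}.

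\subsection{Scenario B: sign-free with error $120^\circ$}

Let $\Lambda=\mathrm{diag}(1,0,-1)/\sqrt2$ and $A=R^{\mathrm T}\Lambda R$. Then
\[
\dot A=A\bs\omega^\times-\bs\omega^\times A .
\]
The matrices $A$ form Cartan's classical isoparametric hypersurface in the unit sphere $S^4$ of traceless symmetric matrices. They omit the point $\mathrm{diag}(1,1,-2)/\sqrt6$. Stereographic projection from this point gives a smooth, bounded, time-invariant description with four parameters. It is gyro-only and sign-free.

The state determines $R$ up to left multiplication by the four diagonal rotations, whose quaternions are the coordinate vectors of $\R^4$ up to sign. For each state, choose one candidate $R'$ and put $\hat R=CR'$, where $C$ has the quaternion $\frac12[1\ 1\ 1\ 1]^{\mathrm T}$. All four candidates are at distance $2\arccos\frac12$ from $\hat R$. Hence $E=2\pi/3$, and Theorem~\ref{th:four}(ii) is sharp.

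\subsection{Scenario C: the threshold $90^\circ$}

For a motion $w$, let $\lambda=\min\{1,\frac1{2\pi}\int_0^1\|\bs\omega\|\,\mathrm dt\}$ and
\[
\bs x(w)=\big(1+\lambda(1-\lambda)\big)\exp(2\pi\lambda\bs e)\bs q(w).
\]
This description is continuous, and it is gyro-only because $\bs x(wv)=\bs x(w)\bs q(v)$. The motions $[\bs 0]$ and $[2\pi\bs e]$ have opposite quaternions and the same state $1$. The norm of the state determines $\lambda$ up to the exchange $\lambda\leftrightarrow1-\lambda$. So each state has at most two candidate attitudes, and reading out a midpoint gives $E\le\pi/2$. Thus Theorem~\ref{th:four}(i) is sharp, and one coincidence of opposite quaternions is not enough for Theorem~\ref{th:four}(ii).

The gyro-only assumption in Theorem~\ref{th:four}(ii) is also needed. Write $\bs q=(z_1,z_2)\in\mathbb C^2$ and take $\bs x=(z_1^2,z_2^2)$. This is a function of the attitude, hence a sign-free description. Each state again has at most two candidate attitudes, so the midpoint readout gives $E\le\pi/2$.

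\section{Conclusion}

Sharp error bounds have been obtained for recursive attitude descriptions that depend continuously on the angular velocity history. With three parameters, neither approximation nor memory extends the range of the MRP beyond one turn without a matching error. With four parameters, an error below $90^\circ$ forces the quaternion sign to be kept, and the least error of a gyro-only sign-free description is $120^\circ$. For the regulators of Definition~\ref{def:reg} with pointing error below $90^\circ$, avoiding unwinding requires four states and more than one equilibrium, or at least five states. The exact least error of three-parameter descriptions with discontinuous readouts at finite $L>5\pi/2$ is not determined here.

\end{document}
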